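\documentclass{amsart}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ct}[1]{\langle #1\rangle}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sgn}{sgn}

\title[A Short Proof of the Error Bounds for Winograd Convolution]
{A Short Proof of the Error Bounds for Winograd Convolution
and of Their Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Winograd (Toom-Cook) convolution saves multiplications in neural networks
but amplifies floating point (FP) error. Barabasz, Anderson, Soodhalter and
Gregg bounded this error, componentwise and normwise, for an arbitrary method
of summation. We give a short proof of their theorem with the same hypotheses
and constants. The componentwise bound is read off from one identity, and the
normwise bound follows by one Cauchy--Schwarz inequality. The same identity
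covers two dimensions, multiple channels and the modified algorithm. We also
prove that the bounds are exponentially large for all real sampling points.
This is done by interpolating one explicit polynomial, and needs no result
on the conditioning of Vandermonde matrices.
\end{abstract}

\maketitle

\section{Motivation}

Since the work of Lavin and Gray \cite{LG}, the small convolutions in deep
neural networks have often been computed by the Toom-Cook method, known in
that field as Winograd convolution. A larger block needs fewer
multiplications per output, but it also loses more accuracy. The choice of
block size therefore depends on an estimate of the FP error.

The main theorem of Barabasz, Anderson, Soodhalter and Gregg
\cite[Theorems 3 and 4]{BASG} is such an estimate. Their proof splits the
algorithm into three stages, bounds an error vector for each stage, and
carries these vectors to the output with Jacobian matrices. The calculation
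is then repeated in two dimensions. To conclude that the bound grows
exponentially, they appeal to Pan's work on Vandermonde matrices \cite{Pan}.

In this paper we do not estimate the error of any intermediate vector. Each
output is a sum of products, and we only record the factor by which rounding
changes each product. Our contributions are as follows.

\begin{itemize}
\item We prove the one-dimensional theorem of \cite{BASG} with one identity
and one use of the Cauchy--Schwarz inequality. No Jacobians or inequalities
between matrix norms are needed.
\item We obtain the two-dimensional theorem from the same proof, by reading
each index as a pair. The bounds for multiple channels and for the modified
algorithm follow by counting factors.
\item We prove the exponential growth in a few lines from Lagrange's formula,
directly for the rectangular matrices that appear in the bounds.
\end{itemize}

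The tools are classical. Section~\ref{sec:related} gives their sources and
compares the argument with other proofs.

\section{Toom-Cook Algorithm}
\label{sec:alg}

Let the kernel $h$ have length $n_h$, the output $s$ length $n_o$, and the
input $x$ length $n=n_o+n_h-1$. Throughout, the indices have the ranges
\[
1\le i\le n,\qquad 0\le j<n_h,\qquad 0\le k<n,\qquad 0\le q<n_o .
\]
Choose distinct real points $p_1,\dots,p_n$, and put
$M_i(a)=\prod_{l\ne i}(a-p_l)$ and $N_i=1/M_i(p_i)$. The three transform
matrices are given by
\[
A_{iq}=p_i^{\,q},\qquad G_{ij}=N_i\,p_i^{\,j},\qquad
M_i(a)=\sum_k B_{ki}\,a^k ,
\]
where $0^0=1$. Writing $\odot$ for the entrywise product, the algorithms in
one and two dimensions are
\[
s=A^T(Gh\odot B^Tx),\qquad S=A^T(GHG^T\odot B^TXB)A .
\]
In coordinates, the first formula reads
\begin{equation}\label{eq:exact}
s_q=\sum_{i,j,k}A_{iq}\,G_{ij}h_j\,B_{ki}x_k .
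\end{equation}

Every complex polynomial $f$ of degree less than $n$ satisfies Lagrange's
formula
\begin{equation}\label{eq:lagrange}
f(a)=\sum_i f(p_i)N_i\,M_i(a),
\end{equation}
because both sides agree at the $n$ points. Taking $f(a)=a^{q+j}$ shows that
$\sum_iA_{iq}G_{ij}B_{ki}$ is $1$ if $k=q+j$ and $0$ otherwise. Hence
$s_q=\sum_jh_jx_{q+j}$, which is the convolution used in neural networks.

\section{Error in Toom-Cook Convolution}

\subsection{The FP Model}

We make the same assumptions as \cite{BASG}. The kernel and input consist of
FP numbers, and an arithmetic operation has relative error at most $\eps$.
The transforms are computed as dot products, by any method that satisfies
\begin{equation}\label{eq:hyp}
|\fl(c^Tv)-c^Tv|\le |c|^T|v|\,\mu\eps+O(\eps^2)
\end{equation}
for FP vectors $v$. Here $c^T$ is a row of a transform matrix, $\fl$ denotes
the computed value, including any rounding of $c$, and absolute values are
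taken entrywise. The $O(\eps^2)$ terms may depend on the matrices and are
uniform over bounded data.

For the rows of $A^T$, $B^T$ and $G$, the constant $\mu$ is called
$\alpha=\alpha^{(n)}$, $\beta=\beta^{(n)}$ and $\gamma=\gamma^{(n_h)}$
respectively. The superscript is the length of the dot product. Thus
\eqref{eq:hyp} is the definition of the three constants in the theorems
below.

We write $\ct{\mu}$ for any factor $1+\theta$ with
$|\theta|\le\mu\eps+O(\eps^2)$. Its value may depend on the data and may
differ from one term of a sum to the next. Multiplying out gives the rule
$\ct{\mu}\ct{\nu}=\ct{\mu+\nu}$.

\subsection{Rounding in the Linear Transforms}

For every real $t$ we have
\[
c^Tv+t\,|c|^T|v|=\sum_l c_lv_l\bigl(1+t\sgn(c_lv_l)\bigr).
\]
Assumption \eqref{eq:hyp} says that $\fl(c^Tv)$ equals the left side, up to
$O(\eps^2)$, for some $|t|\le\mu\eps$. So, whatever the method of summation,
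\begin{equation}\label{eq:dot}
\fl(c^Tv)=\sum_l c_lv_l\ct{\mu}+O(\eps^2).
\end{equation}

\subsection{The Error Bounds in One Dimension}

For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and
$\|\cdot\|_F$ is the Frobenius norm. A hat marks a computed result. Put
\[
E(h,x)=|A^T|\bigl(|G||h|\odot|B^T||x|\bigr),
\]
so that $E(h,x)_q$ is the sum of the absolute values of the terms in
\eqref{eq:exact}.

\begin{theorem}[{\cite[Theorem 3]{BASG}}]\label{thm:1D}
Let $R=\alpha^{(n)}+\beta^{(n)}+\gamma^{(n_h)}+1$. Then
\begin{align}
|\hat s-s|&\le|A^T|\bigl(|G||h|\odot|B^T||x|\bigr)R\,\eps+O(\eps^2),
\label{eq:comp}\\
\|\hat s-s\|_1&\le\|A^T\|_1\|G\|_F\|h\|_2\|B^T\|_F\|x\|_2\,R\,\eps+O(\eps^2).
\label{eq:norm}
\end{align}
\end{theorem}

\begin{proof}
Use \eqref{eq:dot} for the three transforms and one factor $\ct{1}$ for the
entrywise product. Up to $O(\eps^2)$,
\begin{equation}\label{eq:computed}
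\begin{split}
\hat s_q&=\sum_iA_{iq}\ct{\alpha}
\Bigl(\sum_jG_{ij}h_j\ct{\gamma}\Bigr)
\Bigl(\sum_kB_{ki}x_k\ct{\beta}\Bigr)\ct{1}\\
&=\sum_{i,j,k}A_{iq}\,G_{ij}h_j\,B_{ki}x_k\,\ct{R}.
\end{split}
\end{equation}
Subtracting \eqref{eq:exact} gives \eqref{eq:comp}.

Now sum \eqref{eq:comp} over $q$, using $\sum_q|A_{iq}|\le\|A^T\|_1$. In the
sum that remains, pair $G$ with $x$ and $B$ with $h$. The Cauchy--Schwarz
inequality then gives two sums that factor exactly:
\begin{equation}\label{eq:cs}
\begin{split}
\sum_{i,j,k}|G_{ij}x_k|\,|B_{ki}h_j|
&\le\Bigl(\sum_{i,j,k}G_{ij}^2x_k^2\Bigr)^{1/2}
\Bigl(\sum_{i,j,k}B_{ki}^2h_j^2\Bigr)^{1/2}\\
&=\|G\|_F\|x\|_2\,\|B^T\|_F\|h\|_2 .
\end{split}
\end{equation}
This proves \eqref{eq:norm}.
\end{proof}

The proof uses nothing about the transforms except \eqref{eq:dot}. It is
valid for any three real matrices of compatible sizes.

\subsection{Two Dimensions}

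As in \cite{BASG}, the left and right multiplications in each transform use
the same method of summation.

\begin{theorem}[{\cite[Theorem 4]{BASG}}]\label{thm:2D}
Let $R_2=2\alpha^{(n)}+2\beta^{(n)}+2\gamma^{(n_h)}+1$. Then
\begin{align*}
|\hat S-S|&\le|A^T|\bigl(|G||H||G^T|\odot|B^T||X||B|\bigr)|A|\,R_2\,\eps
+O(\eps^2),\\
\|\hat S-S\|_1&\le\|A^T\|_1\|A\|_1\|G\|_F^2\|H\|_F\|B\|_F^2\|X\|_F\,
R_2\,\eps+O(\eps^2).
\end{align*}
\end{theorem}

\begin{proof}
Applying \eqref{eq:dot} twice, in either order, gives
\[
\fl(GHG^T)_{ii'}=\sum_{j,j'}G_{ij}G_{i'j'}H_{jj'}\ct{2\gamma}+O(\eps^2),
\]
and likewise for the other two transforms. This is \eqref{eq:dot} with pairs
as indices and with the constant doubled. So \eqref{eq:computed} holds for
the coefficients $A_{iq}A_{i'q'}$, $G_{ij}G_{i'j'}$ and $B_{ki}B_{k'i'}$,
with $R_2$ in place of $R$. This gives the first bound.

For the second, fix a column $q'$ and sum over $q$, using
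$\sum_q|A_{iq}A_{i'q'}|\le\|A^T\|_1\|A\|_1$. By \eqref{eq:cs} with pairs as
indices, the sum that remains is at most
$\|G\|_F^2\|X\|_F\|B\|_F^2\|H\|_F$.
\end{proof}

\begin{corollary}
With left-to-right summation and arbitrary real points,
Theorems~\ref{thm:1D} and~\ref{thm:2D} hold with $R=n_h+2n+4$ and
$R_2=2n_h+4n+7$.
\end{corollary}

\begin{proof}
In a dot product of length $\ell$, a term undergoes one rounding of its
coefficient, one multiplication and at most $\ell-1$ additions. Hence
\eqref{eq:hyp} holds with $\mu=\ell+1$.
\end{proof}

\subsection{Growth of the Error Bounds}

We now prove the claim of \cite[Section 4.5]{BASG} that the bounds are
exponential in $n$. As there, the claim concerns the size of the bounds and
not the error of a particular run. Let $\mathbf 1$ denote a vector of ones.

\begin{theorem}\label{thm:growth}
Let $m=\lfloor(n-1)/2\rfloor$. For any distinct real points,
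\[
\|E(\mathbf 1,\mathbf 1)\|_1\ge3^m
\qquad\text{and}\qquad
\|A^T\|_1\|G\|_F\|B^T\|_F\ge\frac{3^m}{\sqrt{n\,n_h}} .
\]
\end{theorem}

\begin{proof}
Let $\omega=\sqrt{-1}$ and $f(a)=(a^2+\omega a-1)^m$, so that $\deg f<n$ and
$f(\omega)=(-3)^m$. For real $p$ we have
$|p^2+\omega p-1|^2=p^4-p^2+1\le\max(1,p^4)$. Therefore
\begin{equation}\label{eq:weight}
|f(p_i)N_i|\le|N_i|\max\bigl(1,|p_i|^{n-1}\bigr)
\le\sum_{q,j}|A_{iq}G_{ij}| ,
\end{equation}
since the last sum contains both $|N_i|$ and $|N_i||p_i|^{n-1}$. Also
$|M_i(\omega)|\le\sum_k|B_{ki}|$. Formula \eqref{eq:lagrange} at $a=\omega$
now gives
\[
3^m\le\sum_i|f(p_i)N_i|\,|M_i(\omega)|
\le\sum_{q,i,j,k}|A_{iq}G_{ij}B_{ki}|=\|E(\mathbf 1,\mathbf 1)\|_1 .
\]
By \eqref{eq:cs}, the right side is at most
$\|A^T\|_1\|G\|_F\|B^T\|_F\sqrt{n\,n_h}$.
\end{proof}

Multiplying the $i$th rows of $A$, $G$ and $B^T$ by three numbers with
product $1$ does not change $E$. So Theorem~\ref{thm:growth} also holds after
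any such rescaling.

\begin{corollary}
In two dimensions,
$\|A^T\|_1\|A\|_1\|G\|_F^2\|B\|_F^2\ge 9^m/(n\,n_hn_o)$.
\end{corollary}

\begin{proof}
Let all entries of $H$ and $X$ be $1$, so that $\|H\|_F\|X\|_F=n\,n_h$. The
matrix multiplying $R_2\eps$ in Theorem~\ref{thm:2D} is then $ee^T$, where
$e=E(\mathbf 1,\mathbf 1)$. Its $1$-norm is
$\|e\|_1\|e\|_\infty\ge9^m/n_o$. The proof of Theorem~\ref{thm:2D} bounds
this norm by $n\,n_h$ times the stated product.
\end{proof}

\subsection{Multiple Channels}

Suppose that the entrywise products from channels $r=1,\dots,C$ are added
before the output transform. This sum is a dot product with $\mathbf 1$; call
its constant $\lambda^{(C)}$. Each term of \eqref{eq:computed} gains an index
$r$ and a factor $\ct{\lambda^{(C)}}$, so
\[
|\hat s-s|\le\sum_{r}E\bigl(h^{(r)},x^{(r)}\bigr)
\bigl(R+\lambda^{(C)}\bigr)\eps+O(\eps^2).
\]
By \eqref{eq:cs} in each channel, \eqref{eq:norm} holds with
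$R+\lambda^{(C)}$ in place of $R$ and $\sum_r\|h^{(r)}\|_2\|x^{(r)}\|_2$ in
place of $\|h\|_2\|x\|_2$. The corresponding changes apply to
Theorem~\ref{thm:2D}. Bounding the sum by $C$ times its largest term gives
the estimates of \cite[Section 4.6]{BASG}.

\section{Modified Toom-Cook Algorithm}

The modified algorithm replaces $p_n$ by $\infty$. For $i<n$, the polynomial
$M_i$, the number $N_i$ and the $i$th rows of $A$, $G$ and $B^T$ are formed
as in Section~\ref{sec:alg}, but from the points $p_1,\dots,p_{n-1}$ alone.
In particular, these rows of $B^T$ end in a zero. The last rows of $A$ and
$G$ are $(0,\dots,0,1)$, and the last row of $B^T$ lists the coefficients of
$M_n(a)=\prod_{l<n}(a-p_l)$.

Formula \eqref{eq:lagrange} remains true if $f(p_n)N_n$ is read as the
coefficient $f_{n-1}$ of $a^{n-1}$. To see this, interpolate $f-f_{n-1}M_n$
at the finite points. Hence the algorithm computes the same convolution.
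Theorems~\ref{thm:1D} and~\ref{thm:2D} apply to it unchanged. So does
Theorem~\ref{thm:growth}: for $i=n$, the outer inequality of
\eqref{eq:weight} reads $|f_{n-1}|\le1$, and our polynomial has
$f_{n-1}\in\{0,1\}$.

The constants can be refined if, as in \cite{BASG}, the zeros just described
are skipped and the $n$th product is added last.

\begin{theorem}[{\cite[Theorem 5]{BASG}}]
Let $R'=\alpha^{(n-1)}+\beta^{(n-1)}+\gamma^{(n_h)}+1$, and form $E$ from the
modified matrices. Then
$|\hat s_q-s_q|\le E(h,x)_q\,\rho_q\,\eps+O(\eps^2)$, where
\[
\rho_q=R'\quad(q<n_o-1),\qquad
\rho_{n_o-1}=\max\{R',\beta^{(n)}+1\}+1 .
\]
\end{theorem}

\begin{proof}
In \eqref{eq:computed}, the terms with $i<n$ pass through dot products of
lengths $n_h$, $n-1$ and $n-1$, so they carry $\ct{R'}$. The terms with $i=n$
occur only in the last output. They carry $\ct{\beta^{(n)}+1}$, because the
last rows of $G$ and $A$ need no arithmetic. The final addition gives every
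term of the last output one more factor $\ct{1}$.
\end{proof}

\section{Related Work}
\label{sec:related}

All the upper bounds above are due to Barabasz et al.\ \cite{BASG}, who build
on Higham \cite{Higham} and on the analysis of fast matrix multiplication by
Bini and Lotti \cite{BL}. Our argument also repairs two steps in the arXiv
version of their paper. First, their derivation of \eqref{eq:norm} passes
through $\|A^T(Gh\odot B^Tx)\|_1$ with the absolute values dropped. That
quantity equals $\|s\|_1$ and need not bound $\|E(h,x)\|_1$. Second, their
growth argument treats $A$ and $G$ as square Vandermonde matrices. The bounds
contain the norms of truncated matrices, one of them rescaled, and
Theorem~\ref{thm:growth} deals with these directly.

Several later papers bound the error of general bilinear algorithms. Ju and
Solomonik \cite[Theorem 9.1]{JS} give a simplified version of the estimate of
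\cite{BASG}, in the $2$-norm only. Dai and Lim \cite[Theorem 3.3]{DL} prove a
normwise bound in terms of a growth factor. They assume ordinary summation
and estimate the error after each stage in turn. Dumas, Pernet and Sedoglavic
\cite{DPS} treat recursive algorithms, and Solomonik and Bl\"aser
\cite[Section 7.2]{SB} bound the effect of three intermediate roundings.
These results are also normwise. None of these four statements contains the
componentwise bound \eqref{eq:comp} for an arbitrary method of summation.

Attaching rounding factors to the terms of an exact formula is Wilkinson's
technique \cite{Wilkinson}, and the notation $\ct{\mu}$ adapts Stewart's
error counter; see \cite[Chapter 3]{Higham}. The closest general statement
that we know is that of Ahle and Knudsen \cite[Appendix H.1]{AK}, who count
the rounding factors on each monomial of a straight-line program. A count of
elementary operations gives constants equal to the rounding depth. This
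suffices for left-to-right or pairwise summation, but not for compensated
summation, where $\mu$ can be far below the depth. Equation \eqref{eq:dot}
removes this restriction by making a whole dot product a single step. It is
the one-row case of the argument of Oettli and Prager \cite{OP}.

Exponential lower bounds on the condition numbers of square Vandermonde
matrices were proved by Gautschi and Inglese \cite{GI}, Beckermann
\cite{Beckermann} and Pan \cite{Pan}, among others. From this literature we
take the idea of comparing the values of a polynomial at the nodes with a
value on the unit circle. Beckermann's estimates include row scaling and have
the sharp exponential rate. We give up sharpness so that the comparison can
be made with a power of one quadratic.

\section{Conclusions}

Rounding multiplies each term of the Toom-Cook formula by a factor $\ct{R}$.
The componentwise bounds of \cite{BASG} all follow from this observation, and
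differ only in the count $R$. The normwise bounds follow by pairing each
forward transform with the other operand in the Cauchy--Schwarz inequality.
Finally, interpolating $(a^2+\sqrt{-1}\,a-1)^m$ shows that the bounds are
exponential in the block size for every choice of real points and row
scalings, with or without the point at infinity.

\end{document}
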